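# Principal Component Analysis of High Frequency Data in Proportional Dimension: Which Weak Factors Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when spot and integrated eigenvalues can be estimated consistently from $n$ high frequency returns on $d$ assets, with $d/n\to y\in(0,\infty)$. Prices follow a continuous factor model with independent Brownian idiosyncratic terms. The common spot covariance $S_t$ has bounded trace, is Hölder continuous in time, and converges up to rotation as $d$ grows, at least at a logarithmic rate. Split the limiting path into irreducible components, and call a component visible if $\|\int_0^1S_t\otimes S_t\,dt\|>y$ on it. We construct an estimator that recovers the visible components, uniformly in time and up to a single rotation. We also prove that no estimator can recover the scale of the remaining part. For a constant covariance matrix, this is the Baik–Ben Arous–Péché transition. For an irreducible path above the threshold, every spot eigenvalue is consistently estimable, including those arbitrarily far below the classical transition.

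KEYWORDS: High Frequency, Integrated Eigenvalue, Weak Factors, Time-Varying Loadings, Phase Transition.

JEL CODES: C13, C14, C55, C58.

## 1 Introduction

Principal component analysis (PCA) describes a large cross section through a few eigenvalues and eigenvectors. For asset returns, these quantities move over time. Aït-Sahalia and Xiu (2015) therefore base PCA on the spot covariance matrix $c_t$. They estimate the integrated eigenvalues $\int_0^1\lambda_g(c_t)dt$ by aggregating over short windows, with the number of assets $d$ held fixed.

Their first motivation is that sample eigenvalues are inconsistent when $d$ is proportional to the sample size $n$, and that intraday sampling makes $n$ large. However, a week contains about two thousand one-minute returns, and the market contains thousands of stocks. We ask what can be estimated when $d/n\to y\in(0,\infty)$.

Write $c_t=\mathbb I+S_t$, where the common part $S_t$ has bounded trace, as in the weak factor asymptotics of Onatski (2012). There are two obstacles. First, when $S$ is constant, its eigenvalues separate from the noise only if they exceed $\sqrt y$, and smaller ones cannot be detected consistently; see Baik, Ben Arous, and Péché (2005), Baik and Silverstein (2006), and Onatski, Moreira, and Hallin (2013). Second, following a moving eigenvector seems to require windows of $k_n=o(n)$ returns. The realized covariance matrix of such a window has rank at most $k_n$ and trace close to $d$, so its largest eigenvalue diverges. One might conclude that time variation makes consistent estimation impossible.

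We show that it can instead make more eigenvalues estimable, and we identify which ones. Assume that prices are continuous, that the idiosyncratic terms are Brownian motions independent of the common component, and that the path $t\mapsto S_t$ is Hölder continuous and has a limit up to rotation (Assumptions 1 and 2). Define

$$\kappa(S)=\Big\|\int_0^1S_t\otimes S_t\,dt\Big\|.$$

Decompose the space into minimal subspaces that are invariant under all the $S_t$. Let $S^+$ collect the resulting components with $\kappa>y$, and let $S^-$ collect the others. Our results are as follows.

1. The path $S^+$ can be estimated consistently, uniformly in time and up to one rotation (Theorem 2). The estimator does not know the rank, the multiplicities or the decomposition, and eigenvalues may cross.
2. The scale of $S^-$ cannot be estimated consistently, even if $S^+$ is known (Theorem 4). In this sense, the integrated eigenvalues are all estimable if and only if $S^-=0$.
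3. If $S$ is irreducible and $\kappa(S)>y$, each spot eigenvector with a simple positive eigenvalue can be estimated with nonvanishing correlation (Theorem 3).

For constant $S$, each eigenvector spans its own component, and we recover the classical threshold. But any variation in time that links the eigenvectors merges them into one component, and then they all become estimable together. A factor that would be undetectable in a static model can then be measured consistently, however weak it is. This is reminiscent of the identification of factor rotations through heteroskedasticity in Sentana and Fiorentini (2001), although the obstacle removed here is dimensionality.

The estimator does not perform PCA on local windows. It weights the matrices $(\Delta_i^nX)(\Delta_i^nX)^\intercal$ by small matrices built from a trial path $A$, and counts negative eigenvalues. The counts reveal the large eigenvalues of $\int A_t\otimes S_t\,dt$. As $A$ varies, these eigenvalues determine $S^+$ and nothing more.

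In fixed dimension, the theory of integrated eigenvalues builds on Jacod and Rosenbaum (1) and was extended to noisy data by Chen, Mykland, and Zhang (2020). In growing dimension, Aït-Sahalia and Xiu (2017), Pelger (2019) and Koike (2023) treat factors whose eigenvalues diverge. Zheng and Li (2011) and Liu, Liu, Liu, and Zhou (2025) study limiting spectral distributions, which finitely many eigenvalues do not affect. We know of no earlier consistent estimator of individual integrated eigenvalues in our regime.

The closest results concern a fixed number of data sets with correlated rank-one signals. Li (2025) obtains the algorithmic threshold for two spiked Wishart samples, which agrees with $\kappa=y$ for a one-factor path with two regimes. Du, Hu, and Lepsveridze (2026) give spectral methods for two views, including versions that need no parameters. Yang, Sen, and Lu (2026) treat finitely many Wigner views. Our detection result, Corollary 1, continues this line of work. Our main contribution is different: we characterize and estimate the recoverable part of an unknown path of arbitrary rank.

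Several tools are borrowed. Our weighted matrix is a form of the Bethe Hessian of Saade, Krzakala, and Zdeborová (2014). Related matrices appear in the two 2026 papers just cited, in Bandeira, Cipolloni, Schröder, and van Handel (2024), and in Krzakala, Mergny, and Piccolo (2026). We analyze it using Bandeira, Boedihardjo, and van Handel (2023) and a Fock space factorization in the spirit of Lehner (1999). Lemma 1(i) is Haagerup's inequality; see Pisier (1996). The use of its equality case parallels the uniqueness theory for matrix product states in Pérez-García, Verstraete, Wolf, and Cirac (2007). The lower bound uses a conditioned second moment, as in Banks et al. (2018) and Perry et al. (2018).

Section 2 describes the model and the structure of covariance paths. Section 3 contains the estimators and the theorems, and Section 4 discusses what remains open. Appendix A gives all proofs.

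## 2 The Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ for the nuclear norm. The $j$th largest eigenvalue is $\lambda_j$, set to zero when $j$ exceeds the dimension. The number of negative eigenvalues of $H$ is $\mathrm{neg}(H)$. Constants $C,c>0$ may change from line to line. Probabilities are outer probabilities where needed.

### 2.2 Covariance Paths

A *path* is a measurable family $(S_t)_{0\le t\le1}$ of positive semidefinite operators on a separable real Hilbert space, with bounded trace. Fix $\alpha\in(0,1/2)$. A path is *regular* if

$$N(S)=\sup_t\mathrm{Tr}\,S_t+\int_0^1\mathrm{Tr}\,S_t\,dt+\sup_{s\ne t}\frac{\|S_t-S_s\|}{|t-s|^\alpha}<\infty .$$

To compare paths on different spaces, we add an infinite-dimensional zero block to each and set

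$$\delta(S,S')=\inf_O\sup_t\|OS_tO^\intercal-S'_t\|.$$

The infimum is over surjective linear isometries $O$, which we call rotations. The rotation does not depend on $t$. Thus $\delta$ controls all spot eigenvalues, and also the relative position of the eigenspaces at different dates.

The *support* of $S$ is the orthogonal complement of the common kernel of the $S_t$. A closed subspace is *invariant* if every $S_t$ maps it into itself. A nonzero path is *irreducible* if its support contains no invariant subspace other than zero and itself. We regard an irreducible path as acting on its support.

For two paths, define

$$\mathcal K(A,S)=\int_0^1A_t\otimes S_t\,dt,\qquad \kappa(S)=\|\mathcal K(S,S)\|.$$

The operator $\mathcal K(A,S)$ is positive semidefinite and has finite trace. Identifying $a\otimes v$ with $va^\intercal$, it acts on Hilbert–Schmidt operators by $U\mapsto\int S_tUA_t\,dt$.

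**Lemma 1.** *(i) $\|\mathcal K(A,S)\|^2\le\kappa(A)\kappa(S)$.*

*(ii) Let $A$ and $S$ be regular and irreducible, with $\kappa(A)=\kappa(S)=\kappa$. If $\mathcal K(A,S)U=\kappa U$ and $U\neq0$, then $U=J|U|$, where $|U|=(U^\intercal U)^{1/2}$ is injective and $J$ is a rotation with $S_t=JA_tJ^\intercal$ for all $t$.*

*(iii) For every $j$, $|\lambda_j(\mathcal K(A,S))-\lambda_j(\mathcal K(A,S'))|\le\sqrt{\kappa(A)}\,\delta(S,S')$, and symmetrically in the first argument. Moreover, $|\sqrt{\kappa(S)}-\sqrt{\kappa(S')}|\le\delta(S,S')$.*

Let $S^{[q]}$ be the compression of $S$ to the span of the $q$ leading eigenvectors of $\int S_t\,dt$. It is a path of $q\times q$ matrices with $N(S^{[q]})\le N(S)$.

**Lemma 2.** *(i) For regular $S$, $\sup_t\|S_t-S_t^{[q]}\|\le3N(S)\,q^{-\alpha/(2+2\alpha)}$.*

*(ii) If $\limsup_nN(R^n)\le K$, a subsequence of $R^n$ converges in $\delta$ to a path $R$ with $N(R)\le K$.*

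### 2.3 The Visible Part of a Path

**Lemma 3.** *On its support, a regular path is an orthogonal direct sum of irreducible paths $S^{(k)}$, and $\sum_k\kappa(S^{(k)})<\infty$.*

Given $y>0$, the *visible part* $S^+$ is the direct sum of the finitely many components with $\kappa(S^{(k)})>y$. The other components form $S^-$. By Lemma 1(i), $\kappa$ of a direct sum is the largest $\kappa$ of its summands, so $\kappa(S^-)\le y$.

For a path $A$ with $\kappa(A)\le1$, put

$$\rho_j(A,S)=\max\{\lambda_j(\mathcal K(A,S)),\sqrt y\}.\tag{1}$$

**Proposition 1.** *Let $S$ and $S'$ be regular. Then $\rho_j(A,S)=\rho_j(A,S^+)$ for all $j$ and all $A$ with $\kappa(A)\le1$. Conversely, if $\rho_j(A,S)=\rho_j(A,S')$ for all $j$ and all regular $A$ with $\kappa(A)\le1$, then $S^+$ and $S'^+$ differ by a rotation.*

In particular, $S^+$ does not depend on the decomposition, up to rotation.

**Example 1** (Constant Covariance). If $S_t$ is constant with positive eigenvalues $\theta_g$, the components are one-dimensional and have $\kappa=\theta_g^2$. The visible eigenvalues are those above $\sqrt y$.

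**Example 2** (One Moving Factor). Let $S_t=\beta_t\beta_t^\intercal$, where the vector $\beta_t$ is $\alpha$-Hölder and never zero. Each $\beta_t$ either lies in a given invariant subspace or is orthogonal to it. By continuity, the same alternative holds for all $t$. Hence $S$ is irreducible. Here $\kappa(S)$ is the largest eigenvalue of the kernel $(\beta_s^\intercal\beta_t)^2$ on $L^2[0,1]$.

**Example 3** (Several Factors). Suppose that a regular path has exactly $r$ positive eigenvalues at each date, all simple, with eigenvectors $\gamma_{g,t}$. Link $g$ and $h$ if $\gamma_{g,s}^\intercal\gamma_{h,t}\ne0$ for some $s,t$. By the same argument, the components of $S$ correspond to the connected components of this graph.

**Example 4** (An Arbitrarily Weak Factor). Let

$$S_t=\theta\,uu^\intercal+\varepsilon h_t\,vv^\intercal,\qquad\theta>\sqrt y,$$

where $u,v$ are unit vectors, neither parallel nor orthogonal, and $h$ is positive and $\alpha$-Hölder. If $h$ is constant and $\varepsilon h\le\sqrt y$, the second eigenvalue belongs to $S^-$. If $h$ is not constant, the $S_t$ do not commute, so $S$ is irreducible. Since $\kappa(S)\ge\theta^2$, we then have $S=S^+$ for every $\varepsilon>0$.

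### 2.4 Dynamics of Prices

For each $n$, the $d$-dimensional log-price follows

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\beta_s\,dF_s+B_t,\qquad0\le t\le1.\tag{2}$$

Here $F$ and $B$ are standard Brownian motions, $b$ and $\beta$ are progressively measurable, and $B$ is independent of $\mathcal G=\sigma(\beta,F)$. The dimension of $F$ may depend on $n$. The matrix $\beta_t$ includes the factor volatilities. It may depend on $F$, so leverage effects through the factors are allowed. The spot covariance matrix is

$$c_t=\mathbb I+S_t^n,\qquad S^n_t=\beta_t\beta_t^\intercal.$$

We observe $Y_i=\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$ for $1\le i\le n$. Section 3.6 allows unknown, time-varying idiosyncratic volatilities.

## 3 Estimators and Asymptotic Theory

### 3.1 Assumptions

**Assumption 1.** *We have $y_n=d/n\to y\in(0,\infty)$ and $N(S^n)=O_P(1)$. For some $\varpi>0$, $\int_0^1\|b_t\|^2dt=O_P(n^{1-\varpi})$.*

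**Assumption 2.** *There is a regular path $S$, possibly random, with $|y_n-y|+\delta(S^n,S)=O_P(1/\log n)$.*

Assumption 2 is a cross-sectional law of large numbers. For instance, let $\beta$ have a fixed number of columns and an $\alpha$-Hölder norm of order $O_P(1)$. Suppose that $\beta_s^\intercal\beta_t$ converges uniformly, at a polynomial rate $\epsilon_n$, to the corresponding kernel of an $\alpha$-Hölder loading path in a Hilbert space. Comparing square roots of the Gram matrices on a grid of $m$ dates gives $\delta(S^n,S)=O_P(\sqrt{m\epsilon_n}+m^{-\alpha})$. This is polynomially small for a suitable $m$.

### 3.2 Matrix-Weighted Realized Covariance

Let $p=\lceil(\log n)^{1/4}\rceil$. Divide the $n$ sampling intervals into $p$ consecutive blocks whose sizes differ by at most one. A *probe* is a path $A$ of $p\times p$ matrices that is constant on each block, has entries in $p^{-2}\mathbb Z$, and satisfies $\mathrm{Tr}\,A_t\le p$ and $\kappa(A)\le1$. The set $\mathcal A_n$ of probes has at most $(2p^3+1)^{p^3}=n^{o(1)}$ elements.

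**Lemma 4.** *One can assign to each regular $A$ with $\kappa(A)\le1$ a probe $A^\#\in\mathcal A_n$ such that $\sup_t\mathrm{Tr}\,A_t^\#\le N(A)+2$, and $\delta(A^\#,A)\to0$ uniformly over $N(A)\le K$, for every $K$.*

Write $A_i$ for the value of a probe on the $i$th interval, and $\bar A=n^{-1}\sum_iA_i$. For $z$ in the grid $\mathcal Z_n=\{\sqrt{y_n}+k/p:1\le k\le p^2\}$, define the $pd\times pd$ matrix

$$H(A,z)=\Big(\mathbb I_p+\frac{\bar A}{z}\Big)\otimes\mathbb I_d-\sum_{i=1}^nA_i(z\mathbb I_p+y_nA_i)^{-1}\otimes Y_iY_i^\intercal.\tag{3}$$

Then set

$$\widehat\rho_j(A)=\max\{z\in\mathcal Z_n:\mathrm{neg}(H(A,z))\ge j\},$$

with $\widehat\rho_j(A)=\sqrt{y_n}$ if the set is empty.

For the scalar weight $A\equiv1$, $\mathrm{neg}(H(A,z))$ counts the eigenvalues of the realized covariance matrix above $(1+z)(1+y_n/z)$. This is the familiar location of a sample eigenvalue generated by a spike of size $z$. The next theorem extends this relation to all probes at once. Let $\rho_j^n$ denote (1) with $y_n$ in place of $y$.

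**Theorem 1.** *Under Assumption 1,*

$$\max_{A\in\mathcal A_n}\max_{j\ge1}|\widehat\rho_j(A)-\rho_j^n(A,S^n)|\le\frac{1+o_P(1)}p.$$

*If $S^n=0$, then with probability tending to one, $\widehat\rho_j(A)=\sqrt{y_n}$ for all $A$ and $j$.*

**Corollary 1.** *Let $\widehat\kappa=\max_{A\in\mathcal A_n}\widehat\rho_1(A)^2$. Under Assumption 1, $\widehat\kappa-\max\{\kappa(S^n),y\}\to0$ in probability. The test that rejects $S^n=0$ when $\widehat\kappa>y_n$ has size tending to zero. Its power tends to one if $\kappa(S^n)\ge y+\epsilon$ for some fixed $\epsilon>0$.*

### 3.3 Realized Eigenvalues

We estimate the path by the smallest path that reproduces the counts. Consider the regular paths $R$ with

$$\max_{A\in\mathcal A_n}\max_{j\ge1}|\widehat\rho_j(A)-\rho^n_j(A,R)|\le2/p.\tag{4}$$

Let $\widehat S$ be one that minimizes $N(R)$ to within $1/p$, and put $\widehat S=0$ if there is none. The array $(\widehat\rho_j(A))$ takes finitely many values, so any choice based on it is measurable.

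**Theorem 2.** *Under Assumptions 1 and 2,*

$$\delta(\widehat S,S^+)\xrightarrow{\ \mathrm p\ }0.$$

*In particular, suppose that $S^-=0$ almost surely, as is the case when $S$ is irreducible and $\kappa(S)>y$. Then*

$$\sup_{0\le t\le1}\ \max_{1\le g\le d}\big|1+\lambda_g(\widehat S_t)-\lambda_g(c_t)\big|\xrightarrow{\ \mathrm p\ }0,$$

*and $1+\int_0^1\lambda_g(\widehat S_t)dt$ is consistent for $\int_0^1\lambda_g(c_t)dt$, uniformly in $g$.*

No separation of the spot eigenvalues is needed, either from each other or from the noise level. The support of $S$ may be infinite-dimensional, as it is when each asset has its own diffusing loading.

### 3.4 Realized Eigenvectors

Even for constant $S$, sample eigenvectors are inconsistent in this regime; see Paul (2007). We therefore ask for a nonvanishing correlation.

Let $\widehat A=(\widehat S/\sqrt{\kappa(\widehat S)})^\#$ and $\widehat z=\widehat\rho_1(\widehat A)$. Take a unit eigenvector for the smallest eigenvalue of $H(\widehat A,\widehat z)$, and view it as a $d\times p$ matrix $\widehat U$. With $\widehat a$ the $g$th unit eigenvector of $\widehat A_t$, set

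$$\widehat\gamma_{g,t}=\widehat U\widehat a/\|\widehat U\widehat a\|.$$

If a denominator vanishes, take any unit vector.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $g$ and $t$. Suppose that almost surely $S$ is irreducible, $\kappa(S)>y$, and $\lambda_g(S_t)$ is positive and simple. Let $\gamma^n_{g,t}$ be the $g$th unit eigenvector of $c_t$. Then $1/|\widehat\gamma_{g,t}^\intercal\gamma^n_{g,t}|=O_P(1)$.*

### 3.5 What Cannot Be Estimated

For the converse, take $b=0$ and

$$S^n_t=R^n_t\oplus OT^n_tO^\intercal.\tag{5}$$

Here $R^n$ is a nonrandom path on the first $q=o(n)$ coordinates, with $q=0$ allowed. The path $T^n$ is nonrandom and acts on the other coordinates. The matrix $O$ is uniformly distributed on the orthogonal group and independent of $(F,B)$. Let $P_{T^n}$ be the law of the returns, and let $P_0$ be their law when $T^n$ is replaced by zero.

**Theorem 4.** *(i) Suppose that $y_n\to y$, $\sup_t\mathrm{Tr}\,T^n_t\le K$, and $\kappa(T^n)\le\kappa_0<y$ for large $n$. There is a constant $C=C(K,\kappa_0,y)$ such that, for all events $\mathcal B_n$,*

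$$P_{T^n}(\mathcal B_n)\le C\,P_0(\mathcal B_n)^{1/2}+o(1).\tag{6}$$

*Moreover, $\widehat v^\intercal(0\oplus OT_t^nO^\intercal)\widehat v\to0$ in probability, for every $t$ and every unit vector $\widehat v$ computed from the returns.*

*(ii) Let $|y_n-y|=O(1/\log n)$, and let $S$ be a nonrandom regular path with $S^-\ne0$. For $u\in[0,1]$, take $q=\lfloor\sqrt n\rfloor$, $R^n=(S^+)^{[q]}$ and $T^n=u(S^-)^{[q]}\oplus0$. These models satisfy Assumptions 1 and 2 with limit $S^+\oplus uS^-$. For every interval $I\subset[0,1]$ of positive length, there is a $g$ such that no estimator of $\int_0^1\lambda_g(c_t)dt$ is consistent for all $u\in I$.*

Theorems 2 and 4 together give the dichotomy. One estimator is consistent at every path with $S^-=0$. At any other path, no estimator of the integrated eigenvalues is consistent even along the segment $S^+\oplus uS^-$, $1-\epsilon\le u\le1$. This includes components with $\kappa$ exactly equal to $y$. With $q=0$, inequality (6) also shows that the threshold in Corollary 1 is sharp.

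### 3.6 Unknown Idiosyncratic Volatilities

Now let

$$dX_t=b_t\,dt+\Gamma_t(\beta_t\,dF_t+dB_t),\qquad\Gamma_t=\mathrm{Diag}(\sigma_{1,t},\dots,\sigma_{d,t}),$$

where the $\sigma_j$ are positive and adapted, and $B$ is independent of $\mathcal G=\sigma(\Gamma,\beta,F)$. Divide the sample into $m=\lceil\exp\sqrt{\log n}\rceil$ nearly equal blocks. Standardize each return by the realized volatility, per unit of time, of its asset on its block.

**Proposition 2.** *Suppose that the suprema of $\sigma_j$ and $1/\sigma_j$, and the $\alpha$-Hölder constants of $\sigma_j$, are $O_P((\log n)^C)$ uniformly in $j$, for some $C$. Suppose also that $\max_j\sup_t(S_t^n)_{jj}=O_P(n^{-\varpi})$. Then Theorems 1–3 and Corollary 1 hold for the standardized returns, with $c_t$ replaced by the spot correlation matrix.*

### 3.7 PCA on a Single Window

PCA of the realized covariance matrix on an interval $I$ corresponds to the scalar weight $A=|I|^{-1/2}1_I$. The classical condition for an outlying eigenvalue is then $\|\int_IS_t\,dt\|^2/|I|>y$. For a unit vector $v$,

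$$\frac1{|I|}\Big(\int_Iv^\intercal S_tv\,dt\Big)^2\le\int_0^1(v^\intercal S_tv)^2dt=\langle vv^\intercal,\mathcal K(S,S)vv^\intercal\rangle\le\kappa(S).$$

Let $S$ be regular and irreducible, with a support of dimension at least two. By Lemma 1(ii), no leading eigenvector of $\mathcal K(S,S)$ has rank one, so the last inequality is strict. The supremum of the left side over $I$ and $v$ is attained. Hence there is a range of $y$ in which no window meets the classical condition, and yet Theorem 2 recovers every spot eigenvalue.

## 4 Conclusions

In the weak factor model (2), estimability is a property of the irreducible components of the covariance path. A component can be recovered, up to rotation, exactly when $\|\int S_t\otimes S_t\,dt\|$ on it exceeds the limit of $d/n$. The classical rule, which compares each eigenvalue with $\sqrt{d/n}$, is the special case of a constant path.

The results concern consistency. We prove no rate of convergence for $\widehat S$ and no central limit theorem. The statistics $\widehat\rho_j(A)$ require $n^{o(1)}$ matrix diagonalizations, but we make no claim about the cost of solving (4) or about finite-sample accuracy. Jumps, microstructure noise, correlated idiosyncratic terms and factors with diverging eigenvalues are not covered.

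## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Lemma 1

(i) Let $\|U\|_F=1$, with singular value decomposition $U=\sum_kx_kv_ku_k^\intercal$ and $x_k>0$. Then $|U|=\sum_kx_ku_ku_k^\intercal$ and $|U^\intercal|=\sum_kx_kv_kv_k^\intercal$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle U,\mathcal K(A,S)U\rangle&=\int\sum_{k,l}x_kx_l\,(u_k^\intercal A_tu_l)(v_k^\intercal S_tv_l)\,dt\\&\le\langle|U|,\mathcal K(A,A)|U|\rangle^{1/2}\,\langle|U^\intercal|,\mathcal K(S,S)|U^\intercal|\rangle^{1/2}\le\sqrt{\kappa(A)\kappa(S)}.\end{aligned}$$

(ii) Normalize $U$. Both inequalities above are then equalities, so $\int A_t|U|A_t\,dt=\kappa|U|$. If $|U|w=0$, it follows that $\int\||U|^{1/2}A_tw\|^2dt=0$. By continuity, the kernel of $|U|$ is invariant, and hence it is zero. The same holds for $|U^\intercal|$. Thus $(u_k)$ and $(v_k)$ are orthonormal bases.

Equality in the Cauchy–Schwarz step, between two arrays of equal norm, gives $u_k^\intercal A_tu_l=v_k^\intercal S_tv_l$ for almost all $t$, and so for all $t$. Take $J=\sum_kv_ku_k^\intercal$.

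(iii) If $\sup_t\|S_t-S'_t\|\le\epsilon$, then $\pm A_t\otimes(S_t-S_t')\preceq\epsilon A_t\otimes\mathbb I$. Part (i), with the constant scalar path $1$, gives $\|\int A_t\,dt\|\le\sqrt{\kappa(A)}$. Hence

$$\|\mathcal K(A,S)-\mathcal K(A,S')\|\le\epsilon\sqrt{\kappa(A)}.\tag{A.1}$$

Weyl's inequality and invariance under rotations give the first claim. The second follows because, by (i), $\sqrt{\kappa(S)}=\sup_{\kappa(A)\le1}\|\mathcal K(A,S)\|$. ∎

### Appendix A.2 Proof of Lemma 2

(i) Put $K=N(S)$, and let $P$ project on the $q$ leading eigenvectors of $\int S_t\,dt$. For a unit vector $v$ with $Pv=0$, the function $f(t)=v^\intercal S_tv$ is nonnegative, has integral at most $K/q$, and has Hölder constant at most $K$. Averaging over an interval of length $h=q^{-1/(1+\alpha)}$ that contains $t$ gives

$$f(t)\le K/(qh)+Kh^\alpha=2Kq^{-\alpha/(1+\alpha)}.$$

Therefore $\|S_t(\mathbb I-P)\|^2\le2K^2q^{-\alpha/(1+\alpha)}$. Finally, $\|S_t-PS_tP\|\le2\|S_t(\mathbb I-P)\|$.

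(ii) Represent each $R^n$ on $\ell^2$, using the ordered eigenvectors of $\int R^n_t\,dt$ as a basis of its support. By the Arzelà–Ascoli theorem and a diagonal argument, all upper left $q\times q$ corners converge uniformly along a subsequence. By (i), this subsequence converges in operator norm, uniformly in $t$. Each term of $N$ is lower semicontinuous under this convergence, by Fatou's lemma in the case of the traces. ∎

### Appendix A.3 Proof of Lemma 3

The argument is standard; see Arveson (1976, Section 1.4). Orthogonal complements of invariant subspaces are invariant. By Zorn's lemma, it suffices to find a minimal invariant subspace within any nonzero invariant subspace $\mathcal H$ of the support.

Some $S_t$ has a positive eigenvalue on $\mathcal H$, with a finite-dimensional eigenspace $E\subset\mathcal H$. Among the nonzero intersections of $E$ with invariant subspaces, choose one, $E_0$, of smallest dimension. Let $\mathcal H_0$ be the smallest invariant subspace containing $E_0$, so that $\mathcal H_0\cap E=E_0$. If $\mathcal H_0=\mathcal H'\oplus\mathcal H''$ with invariant summands, then $E_0=(\mathcal H'\cap E)\oplus(\mathcal H''\cap E)$. By minimality, $E_0$ lies in one summand, which must then be $\mathcal H_0$.

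Summability follows from $\kappa(S^{(k)})\le\sup_t\|S_t\|\int\mathrm{Tr}\,S_t^{(k)}dt$. ∎

### Appendix A.4 Proof of Proposition 1

We have $\mathcal K(A,S)=\bigoplus_k\mathcal K(A,S^{(k)})$. By Lemma 1(i), the summands coming from $S^-$ have norm at most $\sqrt y$. This proves the first claim.

For the converse, we may assume that $S=S^+$ and $S'=S'^+$. The hypothesis says that, for each $A$, the operators $\mathcal K(A,S)$ and $\mathcal K(A,S')$ have the same eigenvalues above $\sqrt y$, with multiplicity. We use induction on the total number of components. There is nothing to prove when it is zero.

Let $R$ have the largest $\kappa$ among the components of both paths. By symmetry, suppose that it belongs to $S$. With $A=R/\sqrt{\kappa(R)}$, we have $\|\mathcal K(A,S)\|=\sqrt{\kappa(R)}>\sqrt y$. Hence some component $R'$ of $S'$ satisfies $\|\mathcal K(R,R')\|=\kappa(R)$. Lemma 1(i) and the choice of $R$ force $\kappa(R')=\kappa(R)$. By Lemma 1(ii), $R'$ is a rotation of $R$.

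For every $A$, deleting $R$ from $S$ and $R'$ from $S'$ removes the same eigenvalues from the two lists. The induction hypothesis applies to what remains. ∎

### Appendix A.5 Proof of Lemma 4

Let $\epsilon=3N(A)p^{-\alpha/(2+2\alpha)}+N(A)(2/p)^\alpha+2/p$. Freeze $(1-\epsilon)A^{[p]}$ at the left endpoint of each block, add $\mathbb I_p/p$, and round each entry to the nearest multiple of $p^{-2}$. Rounding moves the matrix by at most $1/(2p)$ in operator norm.

If $\epsilon<1$, the result $A^\#$ is positive semidefinite and has trace at most $N(A)+2$. By Lemma 2(i), $\delta(A^\#,(1-\epsilon)A)\le\epsilon$. By Lemma 1(iii), $\kappa(A^\#)\le1$.

If $\epsilon\ge1$ or $N(A)+2>p$, put $A^\#=0$ instead. This does not occur when $N(A)\le K$ and $n$ is large. ∎

### Appendix A.6 Proof of Theorem 1 and Corollary 1

Call a random sequence *negligible* if it is $o_P(p^{-k})$ for every $k$. All bounds below are uniform over $(A,z)\in\mathcal A_n\times\mathcal Z_n$.

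**1) Decomposition of the returns.** Write the $d\times n$ matrix of returns as $Y=M+Z+D$. The columns of $M$, $Z$ and $D$ are the increments of $\int\beta\,dF$, of $B$ and of $\int b\,dt$, respectively. The matrix $M$ is $\mathcal G$-measurable. The entries of $Z$ are independent $\mathcal N(0,1/n)$ variables, independent of $\mathcal G$. Since $\|D\|_F^2\le n^{-1}\int\|b_t\|^2dt$, the norm $\|D\|$ is negligible. We use no other property of $D$.

Set $\beta$ to zero from the first time that $\mathrm{Tr}\,S_t^n$ exceeds $K$. By Assumption 1, this changes $M$ with arbitrarily small probability when $K$ is large. After this change, $\mathbb E\|M_i\|^4\le CK^2/n^2$. Doob's inequality for the Hilbert–Schmidt norm then gives

$$\|M\|_F=O_P(1),\qquad\max_{k\le n}\Big\|\sum_{i\le k}M_iM_i^\intercal-\int_0^{k/n}S^n_t\,dt\Big\|_F=O_P(n^{-1/2}).$$

A probe has $p$ blocks and norm at most $p$, so

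$$\max_{A\in\mathcal A_n}\Big\|\sum_iA_i\otimes M_iM_i^\intercal-\mathcal K(A,S^n)\Big\|=O_P(p^2n^{-1/2}).\tag{A.2}$$

**2) Linearization.** For any $d\times n$ matrix $Y$, put

$$\mathcal Y=z^{-1/2}\sum_iA_i^{1/2}\otimes Y_ie_i^\intercal,\qquad W(Y)=\begin{pmatrix}0&\mathcal Y\\\mathcal Y^\intercal&0\end{pmatrix},$$

where the $e_i$ are the coordinate vectors of $\mathbb R^n$. The map $W$ is linear. Since $\mathcal Y=z^{-1/2}(\mathbb I_p\otimes Y)\sum_iA_i^{1/2}\otimes e_ie_i^\intercal$, we have $\|W(Y)\|\le C\sqrt p\,\|Y\|$. Also, $\|W(Y)\|_F\le C\sqrt p\,\|Y\|_F$.

Write $W(Z)=\sum_kg_kC_k$, where the $g_k$ are the entries of $\sqrt nZ$, and let $\Phi(Q)=\sum_kC_kQC_k=\mathbb E[W(Z)QW(Z)]$. Using $\mathbb EZ_iZ_i^\intercal=\mathbb I_d/n$ and $\mathbb EZ_i^\intercal Z_l=y_n1_{\{i=l\}}$, we find that $\Phi^r(\mathbb I)$ is block diagonal, with blocks $Q_r\otimes\mathbb I_d$ and $\sum_iR_{r,i}\otimes e_ie_i^\intercal$. Here $Q_0=R_{0,i}=\mathbb I_p$ and

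$$Q_{r+1}=\frac1{nz}\sum_iA_i^{1/2}R_{r,i}A_i^{1/2},\qquad R_{r+1,i}=\frac{y_n}zA_i^{1/2}Q_rA_i^{1/2}.\tag{A.3}$$

Define

$$L=\mathbb I+\Phi(\mathbb I)-W(Y),\qquad L_0=\mathbb I+\Phi(\mathbb I)-W(Z).$$

By (A.3), $Q_1=\bar A/z$ and $R_{1,i}=y_nA_i/z$. The lower right block of $L$ is therefore positive definite, and its Schur complement is the matrix (3). Hence

$$\mathrm{neg}(H(A,z))=\mathrm{neg}(L).\tag{A.4}$$

**3) The noise matrix.** We use Theorems 2.1 and 2.8 of Bandeira, Boedihardjo, and van Handel (2023) in the following form. Let $\ell_k$ be the creation operators on the full Fock space with vacuum vector $\Omega$, so that $\ell_k^*\ell_l=1_{\{k=l\}}$ and $\ell_k^*\Omega=0$. The operators $\ell_k+\ell_k^*$ form a free semicircular family. For symmetric matrices $G_k$ of size $D_0$ and independent standard normal $g_k$, let

$$G=G_0+\sum_{k\ge1}g_kG_k,\qquad G_{\rm free}=G_0\otimes1+\sum_{k\ge1}G_k\otimes(\ell_k+\ell_k^*),$$

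and put $\sigma^2=\|\sum_{k\ge1}G_k^2\|$ and $v^2=\sup_{\|Q\|_F\le1}\sum_{k\ge1}|\mathrm{Tr}(G_kQ)|^2$. Then:

(a) With probability at least $1-e^{-s^2}$, every eigenvalue of $G$ is within $C\{(v\sigma)^{1/2}(\log D_0)^{3/4}+vs\}$ of the spectrum of $G_{\rm free}$.

(b) For unit vectors $u,w$ and $\zeta>0$,

$$\big|\mathbb E\,u^\intercal(\mathrm i\zeta-G)^{-1}w-\langle u\otimes\Omega,(\mathrm i\zeta-G_{\rm free})^{-1}(w\otimes\Omega)\rangle\big|\le v^2\sigma^2\zeta^{-5}.$$

**Lemma 5.** *Let $\tau=\max_i\mathrm{Tr}\,A_i$ and $\eta=1-\sqrt{y_n}/z$. For large $n$ and any fixed unit vectors $u,w$, with probability at least $1-\exp(-n^{1/5})$,*

$$L_0\succeq c\,\eta^2(1+\tau)^{-3}\,\mathbb I\succeq c\,p^{-5}\,\mathbb I,\qquad|u^\intercal L_0^{-1}w-u^\intercal w|\le n^{-1/9}.$$

*The constants depend only on $y$.*

*Proof.* Let $\mathsf T=\sum_kC_k\otimes\ell_k$. Then $\mathsf T^*(Q\otimes1)\mathsf T=\Phi(Q)\otimes1$. The free model of $L_0$ therefore factorizes:

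$$L_{\rm free}=\mathbb I+\mathsf T^*\mathsf T-\mathsf T-\mathsf T^*=(\mathbb I-\mathsf T)^*(\mathbb I-\mathsf T).$$

The same identity gives $\|\mathsf T^r\|^2=\|\Phi^r(\mathbb I)\|$.

By (A.3), $Q_{r+2}=(1-\eta)^2\mathcal K(A,A)Q_r$. We have $\kappa(A)\le1$, $\|Q_1\|_F\le C\tau$, $\|Q_2\|_F\le\tau^2$ and $\|R_{r+1,i}\|\le C\tau\|Q_r\|$. It follows that

$$\|\mathsf T^r\|^2\le C(1+\tau)^3(1-\eta)^{\max(r-3,0)}.$$

The Neumann series gives $\|(\mathbb I-\mathsf T)^{-1}\|\le C(1+\tau)^{3/2}/\eta$. Hence $L_{\rm free}\succeq c\eta^2(1+\tau)^{-3}$. This bound is at least $cp^{-5}$, because $\tau\le p$ and $\eta\ge c/p$.

Since $L_{\rm free}^{-1}=(\mathbb I-\mathsf T)^{-1}(\mathbb I-\mathsf T^*)^{-1}$ and $\mathsf T^*$ annihilates $u\otimes\Omega$ and $w\otimes\Omega$,

$$\langle u\otimes\Omega,L_{\rm free}^{-1}(w\otimes\Omega)\rangle=u^\intercal w.\tag{A.5}$$

The $C_k$ are mutually orthogonal, with $\|C_k\|_F^2\le2\tau/(nz)$. Thus $v^2\le Cp/n$ and $\sigma^2\le Cp$. Statement (a) with $s=n^{1/4}$ has error $n^{-1/4+o(1)}$, which proves the lower bound on $L_0$.

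Now take $\zeta=n^{-1/8}$. The error in (b) is at most $n^{-3/8+o(1)}$. As a function of $(g_k)$, the variable $u^\intercal(\mathrm i\zeta-L_0)^{-1}w$ is Lipschitz with constant $v\zeta^{-2}\le n^{-1/4+o(1)}$. By Gaussian concentration, it is within $n^{-1/8}$ of its mean, except with probability $4\exp(-n^{1/4-o(1)})$. Given the two lower bounds, replacing $\mathrm i\zeta$ by zero changes each resolvent by at most $C\zeta p^{10}$. Together with (A.5), this proves the lemma. ∎

**4) Counting eigenvalues.** When $L_0\succ0$, (A.4) shows that $\mathrm{neg}(H(A,z))$ is the number of eigenvalues above one of

$$G=L_0^{-1/2}\{W(M)+W(D)\}L_0^{-1/2}.$$

Condition on $\mathcal G$ and work on the event $\|M\|_F\le p$, whose probability tends to one. Let $V\Lambda V^\intercal$ be the part of the spectral decomposition of $W(M)$ with eigenvalues of modulus above $n^{-1/40}$. Since $\|W(M)\|_F^2\le Cp^3$, the matrix $V$ has at most $Cp^3n^{1/20}$ columns.

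Apply Lemma 5 to all pairs of these columns, and to all of the $n^{o(1)}$ pairs $(A,z)$. With probability tending to one, $\|L_0^{-1}\|\le Cp^5$ and

$$\|V^\intercal L_0^{-1}V-\mathbb I\|\le Cp^3n^{1/20-1/9}.$$

The matrix $\widetilde V=L_0^{-1/2}V(V^\intercal L_0^{-1}V)^{-1/2}$ has orthonormal columns. The discarded part of $W(M)$ and the term $W(D)$ contribute at most $Cp^5(n^{-1/40}+\sqrt p\,\|D\|)$ to $G$ in norm. Therefore

$$\|\widetilde V-L_0^{-1/2}V\|\quad\text{and}\quad\|G-\widetilde V\Lambda\widetilde V^\intercal\|\quad\text{are negligible.}\tag{A.6}$$

The positive eigenvalues of $W(M)$ are the square roots of those of $z^{-1}\sum_iA_i\otimes M_iM_i^\intercal$. By (A.2), (A.6), Weyl's inequality and $z\le Cp$, there is a negligible $\xi_n$ such that, with probability tending to one, for all $A$, $z$ and $j$,

$$\begin{aligned}\lambda_j(\mathcal K(A,S^n))>z+\xi_n&\ \Longrightarrow\ \mathrm{neg}(H(A,z))\ge j,\\\lambda_j(\mathcal K(A,S^n))<z-\xi_n&\ \Longrightarrow\ \mathrm{neg}(H(A,z))<j.\end{aligned}$$

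By Lemma 1(i), $\|\mathcal K(A,S^n)\|\le\sqrt{\kappa(S^n)}=O_P(1)$. The grid has mesh $1/p$ and reaches $\sqrt{y_n}+p$. Hence $|\widehat\rho_j(A)-\rho_j^n(A,S^n)|\le1/p+\xi_n$. If $S^n=0$, the second implication applies to every $z\in\mathcal Z_n$. This proves Theorem 1.

**5) The corollary.** Every probe has $\|\mathcal K(A,S^n)\|\le\sqrt{\kappa(S^n)}$. When $\kappa(S^n)\ge y$, the probe $(S^n/\sqrt{\kappa(S^n)})^\#$ attains this bound up to $o_P(1)$, by Lemmas 1(iii) and 4. Corollary 1 now follows from Theorem 1. ∎

### Appendix A.7 Proof of Theorem 2

By Assumption 2, Lemma 1(iii) and Proposition 1,

$$\max_{A\in\mathcal A_n}\max_j|\rho_j^n(A,S^n)-\rho_j^n(A,S^+)|=o_P(1/p).$$

By Theorem 1, the path $S^+$ therefore satisfies (4) on an event $\mathcal E_n$ whose probability tends to one. On this event, for large $n$,

$$N(\widehat S)\le N(S^+)+1/p,\qquad\max_{A\in\mathcal A_n}\max_j|\rho_j(A,\widehat S)-\rho_j(A,S^+)|\le5/p.\tag{A.7}$$

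Fix a sample point, and take any infinite sequence of $n$ along which $\mathcal E_n$ occurs. By Lemma 2(ii), a subsequence of $\widehat S$ converges to a path $R$ with $N(R)\le N(S^+)$.

Let $A$ be regular with $\kappa(A)\le1$. Apply (A.7) to $A^\#$ and pass to the limit, using Lemmas 1(iii) and 4. This gives $\rho_j(A,R)=\rho_j(A,S^+)$ for all $j$. By Proposition 1, $R^+$ is a rotation of $S^+$. Consequently,

$$N(S^+)\ge N(R)\ge N(R^+)+\int\mathrm{Tr}\,R_t^-\,dt=N(S^+)+\int\mathrm{Tr}\,R_t^-\,dt.$$

Thus $R^-=0$ and $\delta(R,S^+)=0$.

We have shown that $\delta(\widehat S,S^+)1_{\mathcal E_n}\to0$ at every sample point, which gives convergence in probability. The statements on eigenvalues follow from Weyl's inequality and $\delta(S^n,S)\to0$. ∎

### Appendix A.8 Proof of Theorem 3

Write $\kappa=\kappa(S)$, and let $\gamma$ be the $g$th unit eigenvector of $S_t$. By Lemma 1(ii), any leading eigenvector of $\mathcal K(S,S)$ has the form $U=J|U|$, where $|U|$ is injective and $J$ commutes with $S_t$. Since $\lambda_g(S_t)$ is simple, $J^\intercal\gamma=\pm\gamma$. Hence $\gamma^\intercal U\gamma=\pm\gamma^\intercal|U|\gamma\ne0$. This linear functional vanishes at no nonzero element of the leading eigenspace, so that eigenspace is a line. Let $U_*$ be a unit vector in it.

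For each $(A,z)$, let $\psi$ be a leading unit eigenvector of $W(M)$. Let $w=(a\otimes\gamma_{g,t}^n,0)$, where $a$ is the $g$th unit eigenvector of $A_t$. Both vectors are $\mathcal G$-measurable. By Lemma 5 and a union bound,

$$w^\intercal L_0^{-1}\psi=w^\intercal\psi+o_P(1)\tag{A.8}$$

uniformly in $(A,z)$. From now on, take $(A,z)=(\widehat A,\widehat z)$. By passing to subsequences, we may treat all convergences as almost sure.

By Theorem 2, (A.7) and Lemma 4, $\delta(\widehat A,S/\sqrt\kappa)\to0$ and the traces of $\widehat A$ are bounded. By Theorem 1, $\widehat z\to\sqrt\kappa>\sqrt y$. Hence $H(\widehat A,\widehat z)$ eventually has a negative eigenvalue. Also, $\eta$ is bounded away from zero, so Lemma 5 gives $L_0\succeq c_0\mathbb I$, with $c_0>0$ depending only on $S$ and $y$.

Rotate the two factors of the tensor product so that $\widehat A\to S/\sqrt\kappa$ and $S^n\to S$ uniformly. By (A.1) and (A.2),

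$$\widehat z^{-1}\sum_i\widehat A_i\otimes M_iM_i^\intercal\to\mathcal K(S,S)/\kappa$$

in operator norm. The largest eigenvalue of $W(M)$ thus tends to one, and the second tends to a limit below one. Up to signs, the first block of $\psi$ tends to $U_*/\sqrt2$, and both $\widehat a$ and $\gamma^n_{g,t}$ tend to $\gamma$. Therefore $|w^\intercal\psi|\to|\gamma^\intercal U_*\gamma|/\sqrt2$.

Because $H$ is a Schur complement of $L$, the vector $\widehat U$ extends to a vector $x=(\widehat U,x_2)$ with $x^\intercal Lx<0$. The unit vector $\chi=L_0^{1/2}x/\|L_0^{1/2}x\|$ then satisfies $\chi^\intercal G\chi>1$. By (A.6) and the spectral gap just established, $\chi=\pm L_0^{-1/2}\psi+o(1)$. Using (A.8) and $\|x\|\ge1$,

$$|(\gamma_{g,t}^n)^\intercal\widehat U\widehat a|=|w^\intercal x|=\|L_0^{1/2}x\|\,|w^\intercal L_0^{-1/2}\chi|\ge\sqrt{c_0/2}\,|\gamma^\intercal U_*\gamma|-o(1).$$

Since $\|\widehat U\widehat a\|\le1$, the theorem follows. ∎

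### Appendix A.9 Proof of Theorem 4

**Lemma 6.** *Let $O$ be uniform on the $d\times d$ orthogonal group. For each $\epsilon>0$, all large $d$, and every matrix $\Xi$,*

$$\log\mathbb Ee^{\langle O,\Xi\rangle}\le(1+\epsilon)\frac{\|\Xi\|_F^2}{2d}+C_\epsilon\frac{\|\Xi\|_*^2}{d^2}.$$

*Proof.* By invariance, take $\Xi$ diagonal, with entries $s_1\ge s_2\ge\dots\ge0$.

Suppose first that $\Xi$ has rank at most $k<d$. Write a standard Gaussian matrix as $G=OR$ by Gram–Schmidt orthogonalization. The triangular matrix $R$ is independent of $O$, its off-diagonal entries are centered, and $R_{jj}$ has the $\chi_{d-j+1}$ distribution. Since $\mathrm{Var}(R_{jj})\le1$, its mean $\mu_j$ satisfies $\mu_j^2\ge d-j$. As $\mathbb E[G_{jj}\mid O]=\mu_jO_{jj}$, Jensen's inequality gives

$$\mathbb Ee^{\langle O,\Xi\rangle}\le\mathbb E\exp\Big(\sum_{j\le k}s_jG_{jj}/\mu_j\Big)\le\exp\frac{\|\Xi\|_F^2}{2(d-k)}.$$

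In general, let $k=\lceil\epsilon'd\rceil$ and split $\Xi=\Xi_1+\Xi_2+\Xi_3$. Here $\Xi_1$ carries the $k$ largest entries, and $\Xi_2$ and $\Xi_3$ share the others, each with rank at most $d/2$. Then $\|\Xi_2\|_F^2+\|\Xi_3\|_F^2\le\|\Xi\|_*^2/k$. Apply Hölder's inequality with exponents $1+\epsilon'$, $r$ and $r$, where $r=2(1+\epsilon')/\epsilon'$. This yields

$$\log\mathbb Ee^{\langle O,\Xi\rangle}\le\frac{(1+\epsilon')\|\Xi\|_F^2}{2(d-k)}+\frac{r\|\Xi\|_*^2}{dk}.$$

Take $\epsilon'$ small. ∎

**Part (i).** The first $q$ coordinates are independent of $O$ and of the other coordinates, and they have the same law in both models. We condition on them, and write $d$ for $d-q$. Then $Y=OM+Z$, where $O$, $M$ and $Z$ are independent. The columns of $M$ are independent, with $M_i\sim\mathcal N(0,T_i/n)$ and $T_i=n\int_{(i-1)/n}^{i/n}T_t^n\,dt$.

Put $\Sigma(M)=\sum_iM_iM_i^\intercal\otimes T_i$, and let $T^\Delta$ be the step path with values $T_i$. Then

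$$\mathbb E\Sigma(M)=\mathcal K(T^\Delta,T^\Delta)=\mathcal K(T^\Delta,T^n).$$

By Lemma 1(i), $\kappa(T^\Delta)\le\kappa(T^n)\le\kappa_0$. Moreover, $\mathbb E\|\Sigma(M)-\mathbb E\Sigma(M)\|_F^2\le3K^4/n$, and $\|M\|_F^2$ has mean at most $K$ and variance $O(1/n)$. With $\kappa_1=(\kappa_0+y)/2$, the set

$$\mathcal E=\{M:\|M\|_F^2\le K+1,\ \|\Sigma(M)\|\le\kappa_1\}$$

thus has probability tending to one.

Let $(O',M')$ be an independent copy of $(O,M)$, and define

$$\Theta=1_{\mathcal E}(M)1_{\mathcal E}(M')\exp(n\langle OM,O'M'\rangle).$$

Choose $s>1$ and $\epsilon>0$ with $(1+\epsilon)s^2\kappa_1<y$, and put $\nu=(1+\epsilon)s^2n/d$. We have $\langle OM,O'M'\rangle=\langle O^\intercal O',MM'^\intercal\rangle$, and $\|MM'^\intercal\|_*\le K+1$ when $M,M'\in\mathcal E$. Lemma 6 gives

$$\mathbb E\Theta^s\le C\,\mathbb E\Big[1_{\mathcal E}(M)\exp\Big(\frac\nu2\,n\|MM'^\intercal\|_F^2\Big)\Big].$$

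Given $M$, the vector $\sqrt n\sum_iM_i\otimes M_i'$ is $\mathcal N(0,\Sigma(M))$, and its squared norm is $n\|MM'^\intercal\|_F^2$. Hence

$$\mathbb E\Theta^s\le C\,\mathbb E\big[1_{\mathcal E}(M)\det(\mathbb I-\nu\Sigma(M))^{-1/2}\big]\le C.\tag{A.9}$$

The last step uses $\nu\|\Sigma(M)\|\le1-c$ and $\mathrm{Tr}\,\Sigma(M)\le K(K+1)$ on $\mathcal E$, for large $n$.

Let $\mathsf L=1_{\mathcal E}(M)\exp(n\langle Y,OM\rangle-n\|M\|_F^2/2)$ be the truncated likelihood ratio given $(O,M)$. Writing $\mathbb E_0$ for expectation under $P_0$, we have $\mathbb E_0(\mathbb E_{O,M}\mathsf L)^2=\mathbb E\Theta\le C$. Therefore

$$P_{T^n}(\mathcal B_n)\le\mathbb P(M\notin\mathcal E)+\mathbb E_0[1_{\mathcal B_n}\mathbb E_{O,M}\mathsf L]\le o(1)+CP_0(\mathcal B_n)^{1/2},$$

which is (6).

For the second claim, put $\Pi=OT^n_tO^\intercal$ and $\Pi'=O'T_t^nO'^\intercal$. For any statistic with $\|\widehat v\|\le1$,

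$$\mathbb E[1_{\mathcal E}(M)\,\widehat v^\intercal\Pi\widehat v]=\mathbb E_0\langle\widehat v\widehat v^\intercal,\mathbb E_{O,M}[\mathsf L\Pi]\rangle\le\big(\mathbb E_0\|\mathbb E_{O,M}[\mathsf L\Pi]\|_F^2\big)^{1/2}=\big(\mathbb E[\Theta\langle\Pi,\Pi'\rangle]\big)^{1/2}.$$

The variable $\langle\Pi,\Pi'\rangle$ lies in $[0,K^2]$ and has mean at most $K^2/d$. By (A.9) and Hölder's inequality, the right side tends to zero.

**Part (ii).** The assumptions hold by Lemma 2(i). After shrinking $I$, we may assume that $I\subset[0,\bar u]$ with $\bar u<1$. By Lemma 1(iii), $\kappa(T^n)\to u^2\kappa(S^-)\le\bar u^2y$. Thus (6) holds with the same $C$ and the same $P_0$ for all $u\in I$.

The $g$th integrated eigenvalue converges to $1+f_g(u)$, where $f_g(u)=\int\lambda_g(S_t^+\oplus uS_t^-)\,dt$. The sum $\sum_gf_g(u)$ is the integrated trace, which is strictly increasing in $u$. Hence some $f_g$ is not constant on $I$. Being continuous, it takes infinitely many values there.

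Suppose that an estimator is consistent for this $g$ and all $u\in I$. Choose $k>C^2$ values of $u$ with distinct $f_g(u)$. The events that the estimator falls in disjoint neighborhoods of the $k$ limits are disjoint. Each has probability tending to one under its own model. By (6), each has $P_0$-probability at least $C^{-2}-o(1)$, which contradicts $k>C^2$. ∎

### Appendix A.10 Proof of Proposition 2

The spot correlation matrix is $\mathbb I+S_t^n+O_P(n^{-\varpi})$ in operator norm, uniformly in $t$. By Step 1 of Appendix A.6, it therefore suffices to show that the standardized returns equal $M+Z+D$ with $\|D\|$ negligible. We write $\lesssim$ for bounds that hold up to a factor $O_P((\log n)^C)$.

Let $\bar\Gamma_l^2$ be the average of $\Gamma_t^2$ over block $l$. For $i$ in that block, put $Y_i'=\bar\Gamma_l^{-1}\Delta_i^nX=M_i'+Z_i'+D_i'$, separating the factor, idiosyncratic and drift terms. On the block, $\|\bar\Gamma_l^{-1}\Gamma_t-\mathbb I\|\lesssim m^{-\alpha}$.

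As before, $\|D'\|_F\lesssim n^{-\varpi/2}$. Next,

$$M_i'-M_i=(\bar\Gamma_l^{-1}\Gamma_{(i-1)/n}-\mathbb I)M_i+\bar\Gamma_l^{-1}\int_{(i-1)/n}^{i/n}(\Gamma_t-\Gamma_{(i-1)/n})\beta_t\,dF_t,$$

so localization and the Itô isometry give $\|M'-M\|_F\lesssim m^{-\alpha}$. Given $\mathcal G$, the entries of $Z'-Z$ are independent centered Gaussian variables with variances $\lesssim m^{-2\alpha}/n$. Hence $\|Z'-Z\|\lesssim m^{-\alpha}$. Thus $\|Y'-M-Z\|$ is negligible, and $\|Y'\|=O_P(1)$.

If block $l$ has $k_l$ returns, the standardized returns are $Y'_{ji}/\theta_{jl}$, where $\theta_{jl}^2=(n/k_l)\sum_{i\in l}(Y'_{ji})^2$. Given $\mathcal G$, the sum $(n/k_l)\sum_{i\in l}(Z'_{ji})^2$ has mean exactly one. By Bernstein's inequality, its deviation is $\lesssim\sqrt{m/n}$, uniformly in $j$ and $l$.

The exponential inequality for continuous martingales gives $\max_{j,i}|M'_{ji}|\lesssim n^{-(1+\varpi)/2}$. Every row of $M'+D'$ therefore has norm $\lesssim n^{-\varpi/2}$, and

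$$\max_{j,l}|\theta_{jl}-1|\lesssim\sqrt m\,(n^{-1/2}+n^{-\varpi/2}).$$

Dividing by the $\theta_{jl}$ changes $Y'$ by at most $\sqrt m\,\|Y'\|\max_{j,l}|\theta_{jl}^{-1}-1|$ in operator norm. This is negligible, because $m=n^{o(1)}$. ∎
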